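# Tree rigidity of the threshold states in the p-spin spherical model.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study which overlaps the threshold states of the pure $p$-spin spherical model, $p\ge3$, can have with one another as $N\to\infty$. Consider any finite chain of states that starts from a typical threshold state and advances by steps $1-q$ whose cubes have a small sum. We prove that, however far it travels, its overlaps satisfy up to a small error the four-point condition, which makes $-\log|q|$ the distance on a tree. The same condition holds, with error $O(\delta^{5/4})$, for all configurations that lie within distance $\delta$ of a typical threshold state and have the threshold energy up to $\delta^5$. Conversely, every finite tree is realized by threshold configurations that are stationary to any prescribed accuracy. In these two regimes the hidden structure of the states is therefore an additive tree, and it is not ultrametric.

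## 1. Introduction.

The number of metastable states of the $p$-spin spherical model is well understood [2,3,4,5]. Much less is known about the rule that governs their mutual positions.

For the Sherrington-Kirkpatrick model the rule is ultrametricity: among three equilibrium states, the two smallest overlaps are equal [6,7]. This is a statement about the Gibbs measure. It says nothing about the threshold states of the $p$-spin model, which have no Gibbs weight but attract the dynamics [15].

Cavagna, Giardina and Parisi [1] approached the problem by counting the states at overlap $q$ with a given one. At the threshold their constrained complexity vanishes only at zero distance, and it does so as the fifth power of the distance. They inferred that threshold states coalesce into a channel. They left open whether the states are ultrametric, and suggested that a decreasing order parameter $x(q)$ might describe their structure.

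Replica computations have since treated pairs [8,10] and triplets [9]. In particular, [9] finds that the complexity of triplets reduces to that of pairs when one overlap is the product of the other two. On the rigorous side, Subag [11] constructed trees of configurations at the threshold energy, and Huang and Sellke [12] showed that densely branching trees do not exist at deeper energies. These works tell us when trees are present. They do not exclude other arrangements at the threshold, such as smooth valleys, flat sheets or loops. Since a threshold state has many almost flat directions, one might expect all of them.

We prove that the tree is forced, in the two situations where threshold states coalesce. The first is a channel of nearby states issuing from a typical threshold state, followed to macroscopic distances. The second is the whole of a small neighbourhood of a typical threshold state. In both, ultrametricity is replaced by the four-point condition

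$$|q_{12}q_{34}|\ \ge\ \min\big(|q_{13}q_{24}|,\ |q_{14}q_{23}|\big).\tag{1.1}$$

For nonzero overlaps, (1.1) says exactly that $-\log|q|$ is a tree metric [16]. Along a branch it gives $|q_{13}|=|q_{12}q_{23}|$, the composition law of the aging solution of [15] at zero temperature.

The main step is a bound on the constrained complexity of arbitrarily many states with arbitrary overlaps. It shows that a channel has almost no entropy, so that the energy along it is given by an explicit polynomial. A sum of squares identity then shows that the near maxima of this polynomial obey (1.1).

One point about the word *state* should be made now. Our rigidity theorems cover exact stationary points as well as approximate ones. The converse theorem produces approximate ones only.

Section 2 states the results. Section 3 computes the complexity of a channel, and Section 4 derives its geometry. Section 5 treats the neighbourhood of a threshold state. Section 6 contains the conclusions. Two auxiliary lemmas and the converse theorem are proved in the Appendices.

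## 2. The model and the results.

Fix $p\ge3$. Let $J$ be the symmetrization of a $p$-tensor on $\mathbb R^N$ with independent $\mathcal N(0,1/N)$ entries, and put

$$H(x)=\langle J,x^{\otimes p}\rangle,\qquad E_\infty=2\sqrt{(p-1)/p}\,.$$

Configurations are unit vectors, with overlaps $q_{ij}=\langle x_i,x_j\rangle$. The energy density of [1] is $-H/\sqrt2$, so deep states have large $H$ and the threshold is $E_\infty$. A stationary point of energy $E$ solves $\nabla H(x)=pEx$.

All parameters are fixed before $N\to\infty$. Constants $C$ depend only on $p$ unless we say otherwise, while $c>0$ may depend on every fixed parameter.

We say that a property holds for **$\epsilon$-typical threshold states** if, with probability tending to one, it holds for all but a fraction $e^{-cN}$ of the stationary points $a$ with $H(a)\in[E_\infty,E_\infty+\epsilon]$.

A **$\kappa$-state** is a unit vector $x$ with $|\nabla H(x)-pEx|\le\kappa$ for some $E\ge E_\infty$. By (F2) below, with high probability every local maximum is a $\kappa$-state. A **channel** from $a$ is a sequence $x_0=a,x_1,\dots,x_n$ of $\kappa$-states. Its steps and its **size** are

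$$\delta_i=1-\max_{j<i}q_{ij},\qquad \sum_{i=1}^n\delta_i^3 .$$

A channel may branch and may turn back. If its steps are at most $\delta$ and their sum is $L$, its size is at most $L\delta^2$. Thus a channel of small size can travel arbitrarily far.

**Theorem 1.** *For every $\eta>0$ there is $b=b(p,\eta)>0$, and for every $n$ there is then $\kappa>0$, such that the following holds for $\kappa$-typical threshold states $a$. In every channel $a,x_1,\dots,x_n$ of $\kappa$-states of size at most $b$, all energies are within $\eta$ of $E_\infty$, and*

$$|q_{ij}q_{kl}|\ \ge\ \min\big(|q_{ik}q_{jl}|,\ |q_{il}q_{jk}|\big)-\eta\qquad\text{for all }i,j,k,l .$$

The second theorem resolves small distances. It assumes neither stationarity nor any connection between the points. Write $d_{ij}=-\log q_{ij}$.

**Theorem 2.** *There are $C$ and $\delta_0>0$, depending only on $p$, with the following property. Let $0<\delta\le w\le\delta_0$ and $\tau=w^2\delta^3$. For $\tau$-typical threshold states $a$, any four configurations with $\langle a,x_i\rangle\ge1-\delta$ and $H(x_i)\ge E_\infty-\tau$ satisfy*

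$$d_{12}+d_{34}\ \le\ \max(d_{13}+d_{24},\ d_{14}+d_{23})+Cw^{1/4}\delta .$$

For $w=\delta$ the energy tolerance is $\delta^5$ and the error is $C\delta^{5/4}$. More generally, any tolerance $o(\delta^3)$ gives an error $o(\delta)$.

The third theorem shows that (1.1) cannot be replaced by a stronger rule. Its construction is that of [11], to which we add control of the gradient.

**Theorem 3.** *Fix a finite rooted tree with positive edge lengths and path distance $d$, and fix $\kappa>0$. With probability tending to one, for every stationary point $a$ with $|H(a)-E_\infty|\le\kappa/(2p)$ there are unit vectors $x_\nu$, indexed by the nodes and equal to $a$ at the root, such that*

$$|\nabla H(x_\nu)-pE_\infty x_\nu|\le\kappa,\qquad \langle x_\nu,x_{\nu'}\rangle=e^{-d(\nu,\nu')} .$$

By subdividing the edges we get channels of arbitrarily small size, with a number of points that does not depend on $\kappa$. Three consecutive nodes of a branch violate ultrametricity.

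Let $\mathbb P_{a,E}$ be the law of $H$ given $\nabla H(a)=pEa$, with $E$ bounded. We shall use four standard facts.

**(F1)** With probability $1-e^{-cN}$, the injective norm of $J$ is at most $C$. All derivatives of $H$ are then bounded on bounded sets.

**(F2)** Fix a continuous test function and an accuracy. With probability $1-e^{-cN}$, its average over the spectrum of $\nabla^2H(x)/\sqrt{p(p-1)}$ agrees to that accuracy, for all unit $x$, with its average under the semicircle law $\sigma$ on $[-2,2]$.

Both follow from a net argument, the second because the spectral measure has large deviations at speed $N^2$; see [11, Lemmas 3 and 11]. They also hold under $\mathbb P_{a,E}$. Indeed, conditioning adds to $H$ a term $\langle a,x\rangle^{p-1}\langle g,x\rangle$ with $|g|\le C$ on (F1), and this term has a Hessian of rank at most two.

**(F3)** If a rotation covariant property of $(H,a)$ fails with $\mathbb P_{a,E}$-probability at most $e^{-cN}$, uniformly in $E\in[E_\infty,E_\infty+\epsilon]$, then it holds for $\epsilon$-typical threshold states.

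To see this, recall that the mean number of stationary points with $H\ge E>0$ is $e^{N\Sigma(E)+o(N)}$, with $\Sigma$ continuous and strictly decreasing [4]. For $E$ strictly between the threshold and the ground state, the number divided by its mean tends to one in probability [5]. Hence our window contains $e^{N\Sigma(E_\infty)+o(N)}$ points. The second moment of the Hessian determinant is the square of its first absolute moment, up to a factor $e^{o(N)}$. By the Kac-Rice formula and Cauchy-Schwarz, the mean number of exceptions is therefore at most $e^{N(\Sigma(E_\infty)-c/2)+o(N)}$.

**(F4)** If a symmetric array satisfies $L_{ij}\ge\min(L_{ik},L_{jk})-\zeta$ for all distinct $i,j,k$, then

$$L_{12}+L_{34}\ge\min(L_{13}+L_{24},\ L_{14}+L_{23})-2\zeta .$$

By symmetry we may assume that $L_{13}$ is the largest entry on the right. Then $L_{12}\ge L_{23}-\zeta$ and $L_{34}\ge L_{14}-\zeta$.

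## 3. The constrained complexity of a channel.

From now on $k=p-1$. For a symmetric $k$-tensor $\psi$, let $\psi(u)$ be the contraction of one index with the vector $u$. We call a function **causal** if it has the form

$$T(x)=E_\infty\langle a,x\rangle^p+\sqrt p\,\langle Vx,x^{\otimes k}\rangle ,\tag{3.1}$$

where $V$ is a linear map from $\mathbb R^N$ to symmetric $k$-tensors with $\|V\|<1$, and where, in some orthonormal basis $e_0=a,e_1,e_2,\dots$,

- (a) $Va=0$, and every $Ve_i$ is orthogonal to $a^{\otimes k}$;
- (b) $Ve_i$ is a tensor over $\mathrm{span}(e_0,\dots,e_i)$;
- (c) $k\,|(Ve_i)(e_i)|^2<1$.

Polynomials of this kind arise when one conditions on the steps of an iterative solution of the TAP equations, as in [17]. Here there is no iteration, and the channel may be chosen with full knowledge of $H$.

**Proposition 4.** *For $b\le b_0(p)$ and every $n$, the following holds for all small $\kappa$, with $\mathbb P_{a,E}$-probability $1-e^{-cN}$, uniformly in $E\in[E_\infty,E_\infty+\kappa]$. For every channel $a,x_1,\dots,x_n$ of size at most $b$ there is a causal $T$ with $|H(x_j)-T(x_j)|\le Cb^{1/3}$ for all $j$.*

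*Proof.* Fix a small $\iota>0$ and let $\kappa\le\iota^4$. We write $\epsilon_\iota$ for errors that tend to zero with $\iota$, uniformly at fixed $p$ and $n$. Round the energies in the definition of a $\kappa$-state to a grid of mesh $\iota^4$ in $[E_\infty,C]$. By a union bound we may fix their values $E_1,\dots,E_n$. Put

$$m_i=2E_i/E_\infty\ge2,\qquad G_i(y)=\nabla H(y)/\sqrt p-\sqrt k\,m_iy .$$

Then $|G_i(x_i)|\le C\iota^4$, and $|H(x_i)-E_i|\le C\iota^4$ by Euler's identity.

Call a sequence of unit vectors of size at most $b$ *bad* if $\max_j|E_j-T(x_j)|>C_1b^{1/3}$ for every causal $T$, where $C_1(p)$ is large. This notion does not involve $H$. Let $\mathcal Y$ be the set of $(y_1,\dots,y_n)$ with $|y_i-x_i|\le\iota^2$ for some bad sequence. We must show that no bad sequence has $|G_i(x_i)|\le C\iota^4$ for all $i$.

*Smoothing.* We use a smoothed Kac-Rice count; another way of passing from exact to approximate stationary points is found in [18]. Let $\varphi$ be the density of $\mathcal N(0,\iota^6I/N)$, and define

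$$\mathcal Z=\int_{\mathcal Y}\prod_i\varphi(G_i(y_i))\,dy,\qquad \Omega(m)=\int\log|m-\lambda|\,d\sigma(\lambda).$$

Suppose that such a bad sequence exists. Let $M_i=(\nabla G_i(x_i)^2+\iota^2)^{1/2}$, and take $y_i=x_i+M_i^{-1}z_i$ with $|z_i|\le\iota^3$. Then $y\in\mathcal Y$, and Taylor's formula with (F1) gives $|G_i(y_i)|\le\iota^3(1+C\iota)$. Integrating over these $z_i$, and evaluating $\det M_i$ by (F2), we get

$$\frac1N\log\mathcal Z\ \ge\ -\sum_i\Big(\tfrac12\log k+\Omega(m_i)\Big)-\epsilon_\iota .\tag{3.2}$$

*The mean of $\mathcal Z$.* Let $\mathsf z_1,\dots,\mathsf z_n$ be independent $\mathcal N(0,I/N)$ vectors. For a pair $\psi=(\psi',t)$, made of a symmetric $k$-tensor and a vector of $\mathbb R^n$, define

$$\mathbf J\psi=\sqrt p\,J(\cdot,\psi')+\sum_it_i\mathsf z_i .$$

Before conditioning,

$$N\,\mathrm{Cov}\big(\langle u,\mathbf J\psi\rangle,\langle\bar u,\mathbf J\bar\psi\rangle\big)=\langle u,\bar u\rangle\langle\psi,\bar\psi\rangle+k\,\langle\psi'(\bar u),\bar\psi'(u)\rangle .\tag{3.3}$$

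Set $\phi_0=(a^{\otimes k},0)$ and $\phi_i=(y_i^{\otimes k},\iota^3\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$th coordinate vector. The conditioning reads $\mathbf J\phi_0=\sqrt pEa$. The mean of the integrand of $\mathcal Z$ is the conditional density of $(\mathbf J\phi_i)_{i\ge1}$ at the point

$$\mathbf J\phi_i=\sqrt k\,m_iy_i .\tag{3.4}$$

Apply Gram-Schmidt to $a,y_1,\dots,y_n$, obtaining $e_0,\dots,e_n$. Apply it also to $\phi_0,\dots,\phi_n$, obtaining $\psi_0,\dots,\psi_n$. Let $c_i$ and $\bar c_i\ge\iota^3$ be the distances of $y_i$ and $\phi_i$ from the spans of their predecessors, and put

$$\ell_i=\sqrt k\,c_i/\bar c_i .$$

By (3.3), the $N-n-1$ directions orthogonal to $e_0,\dots,e_n$ give independent blocks, each with covariance determinant $N^{-n}\prod_i\bar c_i^2$. The remaining block has fixed dimension and covariance at least $\iota^6/N$. Hence the density is at most

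$$e^{o(N)}(N/2\pi)^{Nn/2}\prod_i\bar c_i^{-N}\,e^{-NI(y)},$$

where $NI(y)\ge0$ is the Gaussian exponent at the point (3.4).

In polar coordinates orthogonal to its predecessors, $dy_i$ contributes $c_i^{N-i-1}(2\pi e/N)^{N/2}e^{o(N)}$, times Lebesgue measure in finitely many bounded variables. Also $c_i^{N-i-1}\bar c_i^{-N}\le C(\iota,n)(c_i/\bar c_i)^{N-n-1}$. We now use (3.2) and Markov's inequality. On (F1) and (F2), the probability we are estimating is at most $e^{N(S+\epsilon_\iota+o(1))}$, whenever the constant $S$ bounds on $\mathcal Y$ the constrained complexity

$$\Sigma_c(y)=\sum_i\Big[\Omega(m_i)+\tfrac12+\log\ell_i\Big]-I(y).\tag{3.5}$$

*The Gaussian exponent.* Let $L$ be any linear function of $(\mathbf J\phi_i)_{i\ge1}$, and let $L^*$ be its value at (3.4). Then

$$I\ \ge\ L^*-\mathbb EL-\tfrac N2\mathrm{Var}\,L .\tag{3.6}$$

Consider $Y_i=\langle e_i,\mathbf J\psi_i\rangle$ for $i\ge1$. We have $\psi_i'(e_j)=0$ for $j>i$. By (3.3), the $Y_i$ are therefore independent of each other and of $\mathbf J\phi_0$, whatever the overlaps are. Moreover

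$$Y_i^*=m_i\ell_i,\qquad N\,\mathrm{Var}\,Y_i=1+k|\psi_i'(e_i)|^2=1+\ell_i^2|y_i|^{2k-2}.\tag{3.7}$$

Consider next $Z_j=\langle y_j,\mathbf J\phi_j\rangle/\sqrt p$. It has $Z_j^*=E_j|y_j|^2$, mean $E\langle a,y_j\rangle^p$, and variance at most $2/N$. Define $V_0e_i=\psi_i'$ for $1\le i\le n$, and $V_0=0$ on the orthogonal complement. By (3.3) and Bessel's inequality,

$$N\,\mathrm{Cov}\Big(\sum_iY_i,\ Z_j\Big)=\sqrt p\,\langle V_0y_j,y_j^{\otimes k}\rangle+O(\iota^3).$$

Let $T_0$ be the function (3.1) built from $V_0$, and let $\Delta_j=E_j-T_0(y_j)$.

The small steps give a bound on $\ell_i$. Let $x_j$ be the nearest predecessor of $x_i$, and let $z=y_j/|y_j|$, with $y_0=a$. The symmetrization of $e_i\otimes z^{\otimes(k-1)}$ has norm $k^{-1/2}$. It is orthogonal to $\phi_0,\dots,\phi_{i-1}$, and its scalar product with $\phi_i$ is $c_i\langle z,y_i\rangle^{k-1}$. Therefore

$$\ell_i\le\langle z,y_i\rangle^{1-k}\le1+C(\delta_i+\iota^2).\tag{3.8}$$

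Taking $L=\sum_iY_i+\frac12\Delta_jZ_j$ in (3.6), we obtain

$$\Sigma_c(y)\le\sum_if(m_i,\ell_i)-\tfrac14\max_j\Delta_j^2+\epsilon_\iota,\tag{3.9}$$

where

$$f(m,\ell)=\Omega(m)+1+\log\ell-m\ell+\tfrac12\ell^2 .$$

Write $m=\ell_*+1/\ell_*$ with $\ell_*\le1$. Then $\Omega(m)=\frac12\ell_*^2-\log\ell_*$, so $f(m,\ell_*)=0$. The derivative $\partial_\ell f=\ell+1/\ell-m$ is positive below $\ell_*$, nonpositive on $[\ell_*,1]$, and at most $(\ell-1)^2$ above $1$. Hence $f\le\frac13(\ell-1)_+^3$. By (3.8), the sum in (3.9) is at most $Cb+\epsilon_\iota$.

*Conclusion.* Each step is at most $b^{1/3}$. By (3.7) and (3.8), for small $\iota$ the map $V=(1-Cb^{1/3})V_0$ defines a causal function $T$. It satisfies $|T(x_j)-T_0(y_j)|\le Cb^{1/3}$.

If $C_1$ is large, badness thus forces $\max_j|\Delta_j|\ge b^{1/3}$ on $\mathcal Y$. Then $\Sigma_c\le Cb-\frac14b^{2/3}+\epsilon_\iota$, which is negative when $b$ and then $\iota$ are small. ∎

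## 4. The geometry of causal functions.

What remains of Theorem 1 is deterministic.

**Proposition 5.** *A causal function satisfies $T\le E_\infty$ on the unit sphere. For every $\eta>0$ there is $\epsilon=\epsilon(p,\eta)>0$ such that any four unit vectors with $T(x_i)\ge E_\infty-\epsilon$ satisfy (1.1) up to an additive error $\eta$.*

Propositions 4 and 5, together with (F3), prove Theorem 1, because a $\kappa$-state has $H\ge E_\infty-\kappa$.

The proof builds a continuous path of overlap matrices. It is an algebraic counterpart of the correlation function that Huang and Sellke attach to an algorithm [12].

*Proof. The path.* For $t\in[0,1]$, consider the following equation for a symmetric matrix $0\preceq\Pi\preceq I$:

$$\Pi=I-V^*\big(I-t\,\Pi^{\otimes k}\big)V .\tag{4.1}$$

The right side preserves this set of matrices and is nondecreasing in $\Pi$ and in $t$. Iterating from $0$ gives a solution $\Pi_t$, nondecreasing in $t$.

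The solution is unique. Suppose that two solutions differ, and choose an entry $(i,j)$, in the basis $(e_i)$, with nonzero difference $\Delta$ and with $i+j$ minimal. By (b), only this entry contributes to the difference of the right sides at $(i,j)$. Telescoping the tensor power and using (c), we find

$$|\Delta|\le k\,|(Ve_i)(e_i)|\,|(Ve_j)(e_j)|\,|\Delta|<|\Delta| ,$$

a contradiction.

The same triangular structure makes the linearization of (4.1) invertible, so $\Pi_t$ is smooth. Uniqueness gives $\Pi_1=I$. By (a) we have $\Pi_ta=a$, and hence $\Pi_t\succeq aa^{\mathsf T}$.

*The sum of squares.* The operator $P_t=t\,(\Pi_t^{\otimes k}-(aa^{\mathsf T})^{\otimes k})$ is nondecreasing, and $\Pi_t=\Pi_0+V^*P_tV$ by (a). For unit vectors $x_i$ define

$$\alpha_i=\langle a,x_i\rangle,\qquad\chi_{ij}=\langle x_i,\Pi_tx_j\rangle,\qquad\Gamma_{ij}=p\,t\,\big(\chi_{ij}^k-(\alpha_i\alpha_j)^k\big),$$

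$$f_i=\dot P_t^{1/2}Vx_i,\qquad g_i=\sqrt p\,\dot P_t^{1/2}x_i^{\otimes k}.$$

Then

$$\langle f_i,f_j\rangle=\dot\chi_{ij},\qquad\langle g_i,g_j\rangle=\dot\Gamma_{ij},\qquad T(x_i)=E_\infty\alpha_i^p+\int_0^1\langle f_i,g_i\rangle\,dt .\tag{4.2}$$

Let $\beta(q)=\sqrt{p(p-1)}\,q^{(p-2)/2}$, so that $\int_0^q\beta=E_\infty q^{p/2}$. Fix $i$ and drop it from the notation. Write $q=\chi_{ii}(t)>0$, let $q_0$ be its value at $t=0$, and put $K(q)=\int_{\alpha^2}^q\beta^2$. Thus $\Gamma=tK(q)$. Expanding a square, and integrating by parts, we have

$$2\langle f,g\rangle=\beta\dot q+\frac{\dot\Gamma}\beta-\frac{|g-\beta f|^2}\beta,$$

$$\int_0^1\frac{\dot\Gamma}\beta\,dt=\int_{q_0}^1\beta+\frac{K(q_0)}{\beta(q_0)}-\int(1-t)K\frac{\beta'}{\beta^2}\,dq .$$

Since $\beta$ increases, $K(q_0)/\beta(q_0)\le\int_{\alpha^2}^{q_0}\beta$. Inserting this in (4.2) gives

$$2\big(E_\infty-T(x)\big)\ \ge\ \int_{\alpha^2}^{q_0}\beta+\int(1-t)K\frac{\beta'}{\beta^2}\,dq+\int_0^1\frac{|g-\beta f|^2}\beta\,dt .\tag{4.3}$$

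All three terms are nonnegative, so $T\le E_\infty$. If $T(x_i)\ge E_\infty-\epsilon$ for four vectors, then (4.2), (4.3) and Cauchy-Schwarz yield

$$\int_0^1\big|\dot\Gamma_{ij}-\beta(\chi_{ii})\beta(\chi_{jj})\dot\chi_{ij}\big|\,dt\le C\sqrt\epsilon .\tag{4.4}$$

*The limit.* Suppose that the second claim fails along a sequence of examples with $\epsilon\to0$. Parametrize the curves $(t,\chi)$ proportionally to the increase of $t+\mathrm{tr}\,\chi$. They are then uniformly Lipschitz, and we may pass to a uniform limit, with $\alpha$ converging too. We show that the endpoint of the limiting $\chi$, which is the limiting overlap matrix, satisfies (1.1).

The first term of (4.3) gives $\chi_{ii}=\alpha_i^2$ initially. The weight $K\beta'/\beta^2$ is continuous on $0\le\alpha^2\le q\le1$, and positive for $q>\alpha^2$. So the second term gives $\chi_{ii}=\alpha_i^2$ as long as $t<1$. Since $\chi\succeq\alpha\alpha^{\mathsf T}$, we have $\chi=\alpha\alpha^{\mathsf T}$ until $t$ reaches $1$.

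Consequently $\Gamma_{ij}=p(\chi_{ij}^k-(\alpha_i\alpha_j)^k)$ along the whole curve, and (4.4) becomes

$$\big[\chi_{ij}^{\,p-2}-(\chi_{ii}\chi_{jj})^{(p-2)/2}\big]\,d\chi_{ij}=0 .\tag{4.5}$$

Prepend the segment from $0$ to $\alpha\alpha^{\mathsf T}$. We obtain a continuous nondecreasing path of positive semidefinite matrices, starting at $0$. Let $s_{ij}$ be the last time at which its $(i,j)$ principal block is singular. After that time $\chi_{ij}$ is constant, by (4.5) and because $p\ge3$. Hence

$$q_{ij}^2=\chi_{ii}(s_{ij})\,\chi_{jj}(s_{ij}).\tag{4.6}$$

We may assume that the right side of (1.1) is positive. If $q_{ij}\ne0$, every block before time $s_{ij}$ is a multiple of the rank one block at that time. Thus $\chi_{ii}$ and $\chi_{jj}$ are proportional until $s_{ij}$, and they become positive at the same moment.

Apply this to the pairs $13,23,24,14$. We find a time $s_*$ at which $\chi$ has rank one and a positive diagonal. From then on, singularity of the block is an equivalence relation on the indices, so $s_{ij}\ge\min(s_{il},s_{jl})$. It follows that

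$$L_{ij}=\log\frac{\chi_{ii}(s_{ij})}{\chi_{ii}(s_*)}=\log\frac{\chi_{jj}(s_{ij})}{\chi_{jj}(s_*)}$$

satisfies the hypothesis of (F4) with $\zeta=0$. By (4.6),

$$\log|q_{ij}|=L_{ij}+\tfrac12\log\chi_{ii}(s_*)+\tfrac12\log\chi_{jj}(s_*).$$

Now (F4) gives (1.1), a contradiction. ∎

## 5. The neighbourhood of a threshold state.

We now prove Theorem 2. The bound (3.9) is too coarse at this scale. We use instead three coupled real replicas, in the spirit of the study of ultrametricity violations in [14], but with very unequal weights.

Work under $\mathbb P_{a,E}$ with $E\in[E_\infty,E_\infty+\tau]$, and write $x=(a+v)/|a+v|$ with $v\perp a$. Then $H(a+v)=E+h(v)$. The field $h$ is centred and Gaussian, with covariance $[(1+u)^p-1-pu]/N$ at $u=\langle v,v'\rangle$.

Multiply $v$ by $\sqrt{p-2}$ and $h$ by $(p-2)/\sqrt{p(p-1)}$. The covariance becomes $\xi(u)/N$, where

$$\xi(0)=\xi'(0)=0,\qquad \xi''(u)=\Big(1+\frac u{p-2}\Big)^{p-2}=1+u+O(u^2).$$

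After multiplying $\delta$ by a constant, the hypotheses of the theorem imply

$$|v_i|^2\le\delta,\qquad h(v_i)\ge A(|v_i|^2)-C\tau,\qquad\text{where } A(\rho)=\int_0^\rho\sqrt{\xi''}.\tag{5.1}$$

We claim that, with probability $1-e^{-cN}$, any three vectors obeying (5.1) satisfy

$$\langle v_1,v_2\rangle\ge\min\big(\langle v_1,v_3\rangle,\langle v_2,v_3\rangle\big)-Cw^{1/4}\delta .\tag{5.2}$$

With $L_{ij}=\log(1+\langle v_i,v_j\rangle/(p-2))$ we have $d_{ij}=\frac12(L_{ii}+L_{jj})-L_{ij}$. So (5.2), (F4) and (F3) prove the theorem.

*Reduction.* Put $r=\langle v_1,v_2\rangle$ and $u_i=\langle v_i,v_3\rangle$. It is enough to treat the case $0\le u_1\le u_2$ and $\zeta=u_1-r>0$. Indeed, its instance $v_3=0$ bounds $r$ from below, and this covers a negative minimum.

By Lemma 6 of Appendix A, we may add mutually orthogonal increments, orthogonal also to all the $v_i$, so that $|v_i|^2=\rho:=2\delta$. This preserves $r,u_1,u_2$ and the energy bound in (5.1). Let $Q$ be the new Gram matrix. Define

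$$s_0=\frac{\zeta^2}{8\delta},\qquad s=\max(s_0,-r),\qquad r'=r+s,\qquad Q'=\begin{pmatrix}u_1&r'&u_1\\ r'&u_2&u_2\\ u_1&u_2&\rho\end{pmatrix}.$$

Here $s_0\le\zeta/4$, $s\le\delta$ and $0\le r'\le u_1$. The matrix $Q'$ is the Gram matrix of the indicator functions of $[0,\rho]$ and of two of its subsets. The difference $Q-Q'$ is diagonally dominant. Hence $0\preceq Q'\preceq Q$.

*The bound.* Apply Lemma 7 of Appendix B with

$$D=\mathrm{diag}(w,w,1),\qquad\gamma_1=\tfrac12,\qquad\gamma_2=\tfrac1{2w}.$$

Write $B=D(I+X)$, and choose the final value $X=\frac12\xi'(\rho)I$. On the first segment $dX=\frac12d\xi'(R)D$. On the second, where only replicas 1 and 2 move, $dX=\frac12d\xi'(R)$.

Thus $X$ is affine in $w$ and of order $\delta$. The matrix $B$ is symmetric and $D^{-1}B$ is close to $I$, so $B$ is positive definite. The lemma bounds twice the mean of $\max[wh(v_1)+wh(v_2)+h(v_3)]$ by

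$$\mathcal P(w)=(1+2w)\big(\rho+\xi'(\rho)\big)+\mathcal R(w),$$

$$\mathcal R(w)=\int\mathrm{tr}\,D\Big[X^2(I+X)^{-1}d\xi'(R)-X\big(d\xi'(R)-dR\big)\Big].$$

Clearly $\mathcal R''(w)=O(\delta^3)$ on $[0,1]$. At $w=0$ only the third replica contributes, and

$$\mathcal P(0)-2A(\rho)=\int_0^\rho\frac{\big(1+\frac12\xi'-\sqrt{\xi''}\big)^2}{1+\frac12\xi'}=O(\delta^5).\tag{5.3}$$

This is the fifth power of [1].

To compute $\mathcal R'(0)$ up to $O(\delta^4)$, we may replace the integrand by $\mathrm{tr}\,D[X^2dR-\frac12X\,d(R^{\circ2})]$, where $\circ$ denotes the entrywise power. We may also replace $\xi'(u)$ by $u$ in $X$. At the junction of the two segments we then have

$$X_1=\frac12\begin{pmatrix}u_1&s&0\\ s&u_2&0\\0&0&\rho\end{pmatrix}.$$

On the first segment $R=tQ'$ and $X=X_1-\frac{1-t}2Q'D$. Its contribution is

$$\mathrm{tr}\Big[DX_1^2Q'-\tfrac12DX_1Q'DQ'+\tfrac1{12}(DQ')^3-\tfrac12DX_1Q'^{\circ2}+\tfrac1{12}DQ'DQ'^{\circ2}\Big].$$

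Put $U=u_1^3+u_2^3$ and $S=u_1^2+u_2^2$. The coefficients of $w$ in these five terms are

$$\tfrac14\big[U+(s^2+2sr')(u_1+u_2)\big],\quad-\tfrac14\big[U+2su_1u_2+\rho S\big],\quad\tfrac14\rho S,\quad-\tfrac14\big[U+2sr'^2\big],\quad\tfrac16U .$$

On the second segment $X_{ii}=R_{ii}/2$ and $X_{12}=(R_{12}-r)/2$. Its contribution is $w$ times

$$-\tfrac1{12}(2\rho^3-U)-\tfrac14s^2(u_1+u_2)+\tfrac12s^2r+\tfrac13s^3 .$$

The sum is $\mathcal R'(0)=-\rho^3/6+\mathcal G+O(\delta^4)$, with

$$\mathcal G=-\tfrac12s(u_1-r')(u_2-r')+\tfrac12s^2r'-\tfrac16s^3 .$$

Moreover $\rho+\xi'(\rho)-2A(\rho)=\int_0^\rho(1-\sqrt{\xi''})^2=\rho^3/12+O(\delta^4)$. Using $\delta\le Cw$, we conclude that

$$\mathcal P(w)\le2(1+2w)A(\rho)+w\,\mathcal G+Cw^2\delta^3 .\tag{5.4}$$

*The sign of $\mathcal G$.* If $s=s_0$, then $u_1-r'\ge3\zeta/4$ and $r'\le\delta$, so $\mathcal G\le(-\frac9{32}+\frac1{16})s_0\zeta^2$. Otherwise $r'=0$ and $u_1+s=\zeta$, so $\mathcal G\le-\frac s6(u_1^2+s^2)\le-\frac1{12}s_0\zeta^2$. In both cases

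$$\mathcal G\le-\frac{\zeta^4}{96\,\delta}.$$

The constrained maximum has Gaussian concentration. On (F1) it is uniformly continuous in $Q$, since triples with Gram matrices $Q$ and $\tilde Q$ can be matched within $\|Q^{1/2}-\tilde Q^{1/2}\|$. A finite net then shows that, with probability $1-e^{-cN}$, twice the maximum is at most the right side of (5.4) plus $\tau$, for all our matrices $Q$ at once.

Comparing with (5.1), we get $w\zeta^4/\delta\le Cw^2\delta^3$. This is (5.2). ∎

## 6. Conclusions and open questions.

The channel proposed in [1] has a definite shape. Chains of states of small size, issuing from a typical threshold state, are approximate trees in the distance $-\log|q|$, and every finite tree occurs.

In particular they contain no smooth arc of macroscopic length. Taking $x_3=x_4$ in (1.1) gives $|q_{12}|\ge|q_{13}q_{23}|$, which forbids obtuse angles at short distance. A branch decorrelates in the manner of a Brownian path, by successive orthogonal increments.

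The decreasing order parameter suggested in [1] appears in both proofs. The factor $\beta'/\beta^2\propto q^{-p/2}$ in (4.3) is the formal solution with continuous replica symmetry breaking. Thermodynamics does not admit it, because it decreases, but nonmonotone order parameters are known to govern optimization [12,13]. In Section 5 we must replace it by a constant, and the price is the term $\delta^5$ in (5.3).

Three questions remain.

- We measured a channel by the cubes of its steps. The exponent of [1] suggests that fifth powers should suffice.
- Theorem 3 should hold for exact stationary points, with approximate overlaps.
- Theorem 1 concerns chains of states, and we have not proved it for continuous paths that cross steep regions of the landscape. A quantitative extension to such paths could decide whether a typical state must climb to the threshold in order to reach a deeper one.

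## Appendix A: The construction of channels.

Put $F(y)=H(y)-E_\infty|y|^p$.

**Lemma 6.** *Fix $R_0$, $n$ and $\epsilon>0$. The following holds with probability $1-e^{-cN}$, with or without the conditioning. Let $1\le|y|\le R_1\le R_0$, and let $W$ be a subspace of dimension at most $n$ that contains $y$. Then there are $z,z'\perp W$ with $|y+z|=|y+z'|=R_1$ and*

$$F(y+z)\ge F(y)-\epsilon,\qquad|\nabla F(y+z')|^2\le|\nabla F(y)|^2+\epsilon .$$

The first inequality is essentially Subag's [11].

*Proof.* Here $C$ may depend on $R_0$. Let $\mu(y)=pE_\infty|y|^{p-2}$ and $M(y)=\nabla^2H(y)/\mu(y)$. By (F2), the spectrum of $M(y)$ is uniformly close to the semicircle law on $[-1,1]$.

Take a smooth nonzero function $\varphi\ge0$ supported in $[1-\iota,1]$, with primitive $\Phi$. The function $N^{-1}\mathrm{tr}\,\Phi(M(y))$ is uniformly close to a constant, and by (F1) its second derivatives are bounded independently of $N$. Its gradient is therefore uniformly $o(1)$. Here and below, $o(1)$ can be made as small as we wish by the choice of the accuracy in (F2) and of $N$.

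Choose a unit eigenvector $e$ of $M(y)$ with probability proportional to $\varphi$ of its eigenvalue, and give it a random sign. Then $\mathbb E\,ee^{\mathsf T}=\varphi(M)/\mathrm{tr}\,\varphi(M)$ has norm $O(1/N)$. So we may project $e$ off $W$ and normalize it, at a cost $o(1)$.

Let $g=\nabla F(y)$. Since $\partial_g\nabla^2H=\mu\,\partial_gM+M\,\partial_g\mu$, the gradient estimate above gives

$$\mathbb E\,\nabla^3H(g,e,e)=\partial_g\mu+O(\iota)+o(1).$$

For a step $\sqrt t\,e$ orthogonal to $y$, Taylor's formula reads

$$\nabla F(y+\sqrt t\,e)=g+\sqrt t\,\mu(M-I)e+\tfrac t2\big[\nabla^3H(\cdot,e,e)-\nabla\mu\big]+O(t^{3/2}).$$

Terms odd in $e$ have mean zero. Hence

$$\mathbb E|\nabla F(y+\sqrt t\,e)|^2\le|g|^2+Ct(\iota+\sqrt t)+o(1),$$

and similarly

$$\mathbb EF(y+\sqrt t\,e)\ge F(y)-Ct(\iota+\sqrt t)-o(1).$$

For either inequality, some choice of $e$ does at least as well as the mean. Iterate with small $t$ and $\iota$, adding each step to $W$, until the norm reaches $R_1$. ∎

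*Proof of Theorem 3.* Let $o$ be the root and put $y_o=a$, so that $|\nabla F(a)|\le\kappa/2$. Along each edge apply the second part of Lemma 6, with an increment orthogonal to all vectors built so far. Choose the increment so that $|y_\nu|=e^{d(o,\nu)}$.

Then $\langle y_\nu,y_{\nu'}\rangle$ is the squared norm of the vector at the last common ancestor. So the unit vectors $x_\nu=y_\nu/|y_\nu|$ have overlaps $e^{-d(\nu,\nu')}$. By homogeneity $|\nabla F(x_\nu)|\le|\nabla F(y_\nu)|$, and this is at most $\kappa$ if $\epsilon$ is small. ∎

## Appendix B: The three replica bound.

This is a zero temperature form of Guerra's bound [19] for coupled spherical systems [20]. We include the proof because we need weights and odd $p$. Functions of a matrix act entrywise.

**Lemma 7.** *Let $h$ be a centred Gaussian field on $\mathbb R^{N-1}$ with covariance $\xi(\langle v,v'\rangle)/N$. Assume that $\xi$ is a polynomial with nonnegative coefficients, convex on $[-\rho,\rho]$, with $\xi(0)=\xi'(0)=0$.*

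*Let $0\preceq Q'\preceq Q$ with $Q_{ii}=\rho$, let $D=\mathrm{diag}(w_i)$ with $w_i>0$, and let $0<\gamma_1<\gamma_2$. Let $R$ run along the segments from $0$ to $Q'$ and from $Q'$ to $Q$. Suppose that $B$ is positive definite along the path and satisfies $dB=\gamma_jD\,d\xi'(R)D$ on the $j$th segment. Then*

$$2\,\mathbb E\max_{\mathrm{Gram}(v)=Q}\sum_iw_ih(v_i)\ \le\ \int\mathrm{tr}\big[B\,dR+B^{-1}D\,d\xi'(R)D\big].$$

*Proof.* Write $Q_0=0$, $Q_1=Q'$, $Q_2=Q$, and let $B_j$ be the value of $B$ at $Q_j$. Define

$$\Xi(R)=\sum_{i,j}w_iw_j\xi(R_{ij}),\qquad\Theta(R)=\langle R,\nabla\Xi(R)\rangle-\Xi(R).$$

By Schur's product theorem, $\nabla\Xi(Q_j)=D\xi'(Q_j)D$ and $\Theta(Q_j)$ are nondecreasing in $j$.

Take a Poisson process with intensity $e^{-N\gamma_1u}du$. To each of its points attach an independent Poisson process with intensity $e^{-N\gamma_2u}du$. For a leaf $\omega$ of this cascade, let $U_\omega$ be the sum of its two points. The maximum of the $U_\omega$ is integrable because $\gamma_1<\gamma_2$.

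Let $Y_\omega\in\mathbb R$ and $Z_\omega=(Z_\omega^i)_i$ be independent centred Gaussian processes, each a sum of independent increments over the two levels. For leaves sharing $j$ levels, the covariance of $Y$ is $\Theta(Q_j)/N$. That of each of the $N-1$ independent coordinates of $Z$ is $\nabla\Xi(Q_j)/N$.

Convexity gives $\Xi(R)+\Theta(Q_j)\ge\langle\nabla\Xi(Q_j),R\rangle$ for every matrix $R$ of cross overlaps. There is equality when $j=2$ and $R=Q$. By Slepian's inequality,

$$\mathbb E\max_v\sum_iw_ih(v_i)+\mathbb E\max_\omega(U_\omega+Y_\omega)\le\mathbb E\max_{\omega,v}\Big(U_\omega+\sum_i\langle Z^i_\omega,v_i\rangle\Big).$$

On the right we use

$$\sum_i\langle Z^i,v_i\rangle\le\tfrac12\mathrm{tr}(B_2Q)+\tfrac12\sum_{i,j}(B_2^{-1})_{ij}\langle Z^i,Z^j\rangle .$$

Adding independent marks $\mathsf X$ to a Poisson process of intensity $e^{-N\gamma u}du$ shifts it in law by $(N\gamma)^{-1}\log\mathbb Ee^{N\gamma\mathsf X}$. Apply this at level 2 and then at level 1. At level $j$, the Gaussian integral replaces $B_j^{-1}$ by $B_{j-1}^{-1}$ in the quadratic form. It also adds at most $(2\gamma_j)^{-1}\log(\det B_j/\det B_{j-1})$.

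Treating $Y$ in the same way and cancelling $\mathbb E\max U_\omega$, we bound twice the mean maximum by

$$\mathrm{tr}(B_2Q)+\sum_{j=1}^2\Big[\frac1{\gamma_j}\log\frac{\det B_j}{\det B_{j-1}}-\gamma_j\big(\Theta(Q_j)-\Theta(Q_{j-1})\big)\Big].$$

On the $j$th segment we have $\gamma_j\,d\Theta=\mathrm{tr}(R\,dB)$ and $d\log\det B=\gamma_j\,\mathrm{tr}(B^{-1}D\,d\xi'(R)D)$. An integration by parts gives the stated form. ∎
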